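\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dd}{\,{\rm d}}

\title{Centred and off-centre isoperimetric bubbles\\ in $\mathbb{R}^d$ with density $r^p+a$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regions of given mass and least perimeter are studied in $\mathbb{R}^d$, $d\ge2$, with density $r^p+a$, where $p,a>0$. Each is a smooth body of revolution, star-shaped about the origin. Unless it is a ball centred on the origin, it is oblate for $p<2$, a ball for $p=2$ and prolate for $p>2$. The case $p=2$ proves a conjecture of Gwynne and Cox and extends it to every dimension. For each $p>1$ the centred ball is isoperimetric up to a certain mass and not beyond it. For $1<p\le3$ this is exactly the mass at which the ball becomes unstable. The exponent $3$ is the best possible bound independent of the dimension: for $p>3$ and large $d$, and for $p\ge10$ and any $d$, the bubble jumps off centre while the centred ball is still stable.
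\end{abstract}

\section{Introduction}

In a uniform space a bubble is round, and it costs nothing to move it. If area and volume are both weighted by a density that grows with the distance $r$ from the origin, then the position of the bubble matters as well as its shape. Here we ask when the bubble is centred on the origin, and what it looks like when it is not.

Two kinds of density are well understood. If $\log\rho$ is a smooth, convex, even function of $r$, then \citet{chambers} proves that every ball centred on the origin is isoperimetric. If $\rho=r^p$ with $p>0$, the isoperimetric regions are instead the balls whose boundary passes through the origin, as shown by \citet{dahlberg} in the plane and by \citet{boyer} in higher dimensions. For two different powers of $r$ weighting perimeter and volume, the former with non-negative exponent, \citet{mcgillivray} and \citet{fan} show that centred balls remain isoperimetric up to the threshold of linear stability.

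\citet{gwynne} introduce the density $\rho(r)=r^p+a$ as a bridge between the first two results, and analyse it on the line. For $p>1$, their Lemma~1 asserts that the centred ball of mass $M$ in $\mathbb{R}^d$ is isoperimetric when $a$ exceeds a value $a_{crit}$, or equivalently when $M$ is less than
\begin{equation}
M_{crit}=\frac{k_d\,p(d+1)}{d(p+d)}\,(p-1)^{\frac dp}\,a^{\frac{p+d}{p}},
\label{eq:Mcrit}
\end{equation}
where $k_d$ is the area of the unit sphere in $\mathbb{R}^d$. Their argument invokes Chambers' theorem. However, $\rho$ is log-convex only in a bounded ball, so the argument does not cover competitors that leave this ball. For larger masses they conjecture that the solution for $p=2$ is an off-centre disc in the plane, and predict an off-centre ball in 3D. Their simulations indicate that it is not round for $p\ne2$, and they leave symmetry and connectedness open.

Our first result settles these questions about the shape. Throughout, $d\ge2$ and $a>0$, and we call a region \emph{off-centre} if it is not a ball centred on the origin.

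\begin{theorem}
\label{thm:shape}
Let $p>0$. Every isoperimetric region $E$ contains the origin in its interior, and is bounded by a smooth radial graph which is rotationally symmetric about an axis through the origin. If $E$ is off-centre, and $B$ is the ball that has the intersection of $E$ with the axis as a diameter, then
\[
B\subsetneq E\ \mbox{ for } p<2,\qquad E=B\ \mbox{ for } p=2,\qquad E\subsetneq B\ \mbox{ for } p>2 .
\]
In particular, an off-centre isoperimetric region is a ball if and only if $p=2$.
\end{theorem}

Our second result locates the transition. It involves the cubic
\[
Q_d(b)=-2(d-1)b^3+8d\,b^2-d(d^2-4d-1)\,b+2d(d^2-1).
\]

\begin{theorem}
\label{thm:mass}
Let $p>1$. There is a mass $M_*\in(0,M_{crit}]$ such that the centred ball of mass $M$ is isoperimetric if and only if $M\le M_*$. It is the only isoperimetric region if $M<M_*$.
\begin{enumerate}
\item[(a)] If $1<p\le3$ then $M_*=M_{crit}$, and uniqueness also holds at $M=M_{crit}$.
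\item[(b)] If $p=2$ and $M>M_{crit}$, the isoperimetric regions are exactly the balls of radius $R$ with centre at distance $\sqrt{R^2-a}$ from the origin, where
\[
M=\frac{2k_d(d+1)}{d(d+2)}\,R^{d+2}.
\]
The least perimeter is $2k_dR^{d+1}$.
\item[(c)] If $Q_d(p-1)<0$ then $M_*<M_{crit}$, and at mass $M_*$ there is an off-centre isoperimetric region as well as the centred ball. This is the case for $p\ge10$ in every dimension, and for each $p>3$ once $d$ is large enough.
\end{enumerate}
\end{theorem}

So the criterion $a>a_{crit}$ is valid in all dimensions $d\ge2$ if and only if $1<p\le3$. In contrast to the case of pure powers, stability of the centred ball does not imply that it is isoperimetric.

We take from \citet{chambers} and \citet{boyer} the reduction to a generating curve and the use of tangent spheres centred on the axis. Where they compare the two sides of the curve at equal heights, we use a differential system for the difference between its curvature and that of the tangent sphere.

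\section{When the centred ball is stable}
\label{sec:stable}

\begin{mydef}
The \emph{mass} and \emph{perimeter} of a set $E\subset\mathbb{R}^d$ with reduced boundary $\partial^*E$ are
\[
M(E)=\int_E\rho\dd V,\qquad P(E)=\int_{\partial^*E}\rho\dd A .
\]
The set is \emph{isoperimetric} if its mass is positive and finite and no set of the same mass has smaller perimeter.
\end{mydef}

Sets that differ by a null set are identified. We write $|E|$ and $\Per(E)$ for the unweighted volume and perimeter, and $B_R$ for the centred ball of radius $R$. Put
\[
b=p-1,\qquad \psi=\log\rho,\qquad m=r\psi'=\frac{pr^p}{r^p+a},\qquad g=\frac{m}{r^2}.
\]
Then $m$ increases strictly from $0$ to $p$, and
\begin{equation}
rm'=m(p-m),\qquad r^2\psi''=m(b-m).
\label{eq:m}
\end{equation}

The ball $B_R$ has non-negative second variation at fixed mass if and only if $\psi''(R)\ge0$ \citep[Theorem~3.10]{rosales}. Hence for $p\le1$ no centred ball is isoperimetric. For $p>1$ the ball is stable exactly when $R\le R_c=(ab)^{1/p}$, and $M(B_{R_c})=M_{crit}$. So every isoperimetric region with $M>M_{crit}$ is off-centre.

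By dilating space and multiplying $\rho$ by a constant we may give $a$ any value. For $p>1$ it is often convenient to make $R_c=1$, so that
\begin{equation}
\rho=\frac{1+br^p}{p},\qquad \psi'=\frac{b}{\phi},\qquad \phi(r)=\frac{br+r^{-b}}{p}.
\label{eq:normal}
\end{equation}
Here $\phi(1)=1$, $\phi'(1)=0$ and $\phi''=br^{-b-2}$. In particular $\psi'\le b$.

\begin{lem}
\label{lem:quartic}
If $p>1$ and $Q_d(p-1)<0$, then the centred ball of mass $M_{crit}$ is not isoperimetric.
\end{lem}

The better region is found by shifting the ball and stretching it along the direction of the shift.

\begin{proof}
Use the normalisation (\ref{eq:normal}) and put $\Lambda=d-1+b$. Let $\langle\cdot\rangle$ denote the average over unit vectors $\omega$, and let $Y=\omega_1^2-1/d$, so that
\[
\langle Y\rangle=0,\qquad \langle Y^2\rangle=\frac{2(d-1)}{d^2(d+2)},\qquad \langle|\nabla Y|^2\rangle=2d\langle Y^2\rangle .
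\]
Consider the region bounded by the points $\epsilon e_1+(1+v(\omega))\omega$, where $v=\sigma+\tau Y$. Its perimeter and mass are smooth functions of $(\epsilon,\sigma,\tau)$ near zero, even in $\epsilon$. Let $F(\epsilon,v)=(P-\Lambda M)/k_d$. We expand $F$ for $\sigma,\tau=O(\epsilon^2)$.

For $v=0$, Pizzetti's mean value expansion and the divergence theorem give
\begin{align*}
\frac{P-P(B_1)}{k_d}&=\frac{\epsilon^2}{2d}\,\Delta\rho(1)+\frac{\epsilon^4}{8d(d+2)}\,\Delta^2\rho(1)+O(\epsilon^6),\\
\frac{M-M(B_1)}{k_d}&=\frac{\epsilon^2}{2d}\,\rho'(1)+\frac{\epsilon^4}{8d(d+2)}\,(\Delta\rho)'(1)+O(\epsilon^6).
\end{align*}
(Smoothing $\rho$ near the origin changes neither side.) Since $\rho'(1)=b$, $\Delta\rho=b\Lambda r^{b-1}$ and $\Delta^2\rho(1)=b\Lambda(b-1)(\Lambda-2)$, we have
\[
F(\epsilon,0)-F(0,0)=-\frac{b(b-1)\Lambda}{4d(d+2)}\,\epsilon^4+O(\epsilon^6).
\]
The term of $F$ linear in $v$ is $\langle\rho\,(\partial_\nu\psi-b)v\rangle$, evaluated on the shifted unit sphere with outward normal $\nu$. On this sphere
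\begin{align*}
\partial_\nu\psi-b&=-\frac{\epsilon^2}{2}\left(b^2\omega_1^2+b(1-\omega_1^2)\right)+O(\epsilon^3)\\
&=-\frac{b\epsilon^2}{2}\left(\frac{\Lambda}{d}+(b-1)Y\right)+O(\epsilon^3).
\end{align*}
Because $\psi''(1)=0$, the term quadratic in $v$ at $\epsilon=0$ is
\[
\tfrac12\langle|\nabla v|^2-(d-1)v^2\rangle=\tfrac12(d+1)\tau^2\langle Y^2\rangle-\tfrac12(d-1)\sigma^2 .
\]
Take $\tau=b(b-1)\epsilon^2/(2(d+1))$. The implicit function theorem provides $\sigma=-b\epsilon^2/(2d)+O(\epsilon^4)$ for which the mass is exactly $M(B_1)$. Adding the three contributions gives $(P-P(B_1))/k_d=C\epsilon^4+o(\epsilon^4)$, with
\begin{align*}
C&=-\frac{b(b-1)\Lambda}{4d(d+2)}+\frac{b^2\Lambda}{4d^2}-\frac{(d-1)b^2}{8d^2}-\frac{(d-1)b^2(b-1)^2}{4d^2(d+1)(d+2)}\\
&=\frac{b\,Q_d(b)}{8d^2(d+1)(d+2)}<0. \qedhere
\end{align*}
\end{proof}

For fixed $b$ we have $Q_d(b)=(2-b)d^3+O(d^2)$, which is negative for large $d$ if $p>3$. Also, $Q_d(b)/b$ decreases for $b\ge4$, while $Q_d(9)=-7d^3+36d^2-803d+1458$ equals $-60$ at $d=2$ and decreases with $d$. So the lemma applies in both of the ranges named in Theorem~\ref{thm:mass}(c).

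\section{The shape of an isoperimetric region}
\label{sec:shape}

We first reduce the problem to the study of a plane curve.

\begin{mydef}
The \emph{spherical symmetrisation} $E^*$ of $E$ is the set that meets each centred sphere in a cap about the positive $x_1$-axis, with the same area as the corresponding section of $E$.
\end{mydef}

Let $x=x_1$ and let $y$ be the distance from the axis. We parametrise a curve generating $\partial E^*$ by arc length $\ell$, with outward normal $(\cos\theta,\sin\theta)$ and tangent $(-\sin\theta,\cos\theta)$, and set
\begin{gather*}
\kappa=\frac{{\rm d}\theta}{{\rm d}\ell},\qquad \lambda=\frac{\sin\theta}{y},\qquad D=\kappa-\lambda,\\
u=x\cos\theta+y\sin\theta,\qquad q=x\sin\theta-y\cos\theta,\qquad f=\frac qy,\qquad h=gu .
\end{gather*}
Thus $h$ is the normal derivative of $\psi$. Since $\lambda(x,y)-(\cos\theta,\sin\theta)=(f,0)$,
\begin{equation}
\lambda u-1=f\cos\theta,\qquad f^2=\lambda^2r^2-2\lambda u+1 .
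\label{eq:f}
\end{equation}
Where $\lambda>0$, the sphere with centre $(f/\lambda)e_1$ and radius $1/\lambda$ is tangent to the surface. We call its interior the \emph{tangent ball}; it corresponds to the canonical circle of \citet{chambers}.

\begin{lem}
\label{lem:reduce}
Isoperimetric regions exist for every mass. If $E$ is one, then so is $E^*$, and $\Per(E^*)=\Per(E)$. The boundary of $E^*$ is a compact $C^1$ hypersurface, smooth away from the origin, generated by arcs in the half-plane $y>0$ on which
\begin{equation}
\kappa+(d-2)\lambda+h=\Lambda
\label{eq:EL}
\end{equation}
for a constant $\Lambda>0$. Each arc starts at a point $(r_+,0)$, $r_+>0$, with $\theta=0$, and ends on the axis with $\cos\theta=-1$. Either it is a centred semicircle, or $q>0$ all along it.
\end{lem}

The proof uses standard tools and is given in appendix~\ref{sec:app}.

Consider an arc with $q>0$. Along it $t=r^2/2$ satisfies ${\rm d}t/{\rm d}\ell=-q$, so we may use $t\in(t_-,t_+)$ as the parameter, where $t_\pm=r_\pm^2/2$ and $r_-\ge0$ is the distance of the final point from the origin. A dot denotes ${\rm d}/{\rm d}t$. If $\varphi\in(0,\pi)$ is the polar angle and $\alpha=\theta-\varphi$, then $u=r\cos\alpha$ and $q=r\sin\alpha$. Hence $0<\alpha<\pi$ and $0<\theta<2\pi$, and $\theta=\pi$ at $t_-$. Note also that $f\ge\sin\alpha$. Differentiating the definitions and using eq.~(\ref{eq:f}) gives
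\begin{gather}
\dot u=\kappa,\qquad \dot\theta=-\frac\kappa q,\qquad \dot\varphi=-\frac{u}{qr^2},\qquad \dot y=-\frac{\cos\theta}{q},\qquad \dot x=\frac\lambda f,
\label{eq:kin1}\\
\dot\lambda=-\frac{D\cos\theta}{qy},\qquad \dot f=-\frac{Du}{qy},\qquad \ddot x=\frac{Dy}{q^3}.
\label{eq:kin2}
\end{gather}
From eq.~(\ref{eq:m}),
\begin{equation}
\dot h=gZ,\qquad\mbox{where}\quad Z=\kappa-h-(2-p)\frac{u}{r^2}=\kappa-\left(1+\frac{2-p}{m}\right)h .
\label{eq:Z}
\end{equation}
Writing eq.~(\ref{eq:EL}) as $D+(d-1)\lambda+h=\Lambda$ and differentiating, we obtain
\begin{equation}
\frac{{\rm d}}{{\rm d}t}\left(y^{d-1}D\right)=-y^{d-1}gZ .
\label{eq:D}
\end{equation}
The quantity $y^{d-1}D=y^{d-1}(\Lambda-h)-(d-1)y^{d-2}\sin\theta$ tends to zero at both ends of the arc. This is true even if $r_-=0$, since $y|h|\le m$. Near either end we also have
\begin{equation}
\frac{{\rm d}}{{\rm d}y}\left(y^{d-1}\lambda\right)=y^{d-2}(\Lambda-h).
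\label{eq:pole}
\end{equation}

To find the sign of $D$, define
\[
W=\rho^{\frac{d-2}{d-1}}y^{d-1}D,\qquad w=d+\frac{(d-1)(2-p)}{m},\qquad S=\Lambda-wh .
\]
Then $(d-1)Z=S+(d-2)D$ by eq.~(\ref{eq:EL}). As $\dot\rho=g\rho$, it follows that
\begin{equation}
\dot W=-\frac{\rho^{\frac{d-2}{d-1}}y^{d-1}g}{d-1}\,S,\qquad
\dot S=-\frac{wg}{d-1}\bigl(S+(d-2)D\bigr)-\dot wh ,
\label{eq:system}
\end{equation}
with $W(t_-)=W(t_+)=0$. The exponent enters through $\dot w$, which has the sign of $p-2$.

\subsection{The case $0<p\le2$}

\begin{lem}
\label{lem:oblate}
On an arc with $q>0$ we have $D>0$ if $p<2$, and $D\equiv0$ if $p=2$. In both cases $u>0$, and the arc ends at $(-r_-,0)$ with $r_->0$.
\end{lem}

\begin{proof}
Here $w>0$ and $\dot w\le0$. The function $T=S/w=\Lambda/w-h$ satisfies
\begin{equation}
\dot T+\frac{wg}{d-1}\,T=-\frac{\Lambda\dot w}{w^2}-\frac{d-2}{d-1}\,gD .
\label{eq:T}
\end{equation}
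On a maximal interval where $D<0$, the function $W$ is negative and vanishes at both ends. So $S$ is positive at some point and negative at a later one. This is impossible, because the right-hand side of eq.~(\ref{eq:T}) is non-negative on the interval. Hence $D\ge0$.

If $p=2$ then $\dot w=0$, and the same argument with the signs reversed gives $D\equiv0$. If $p<2$, an interior zero of $D$ would be a minimum of $W$, with $S=0$ and $\dot T>0$. Then $W$ would be negative just after it, so in fact $D>0$.

Since $W\ge0=W(t_-)$, the function $S$ cannot be positive on a whole interval $(t_-,t')$. Wherever $h\le0$ we have $S\ge\Lambda$, so that $Z>0$ and $\dot h>0$. Thus $h(t')\le0$ would force $h<0$ and $S>0$ on $(t_-,t')$. Therefore $u>0$.

Suppose that $r_-=0$. Then $\varphi\to\pi/2$ as $t\to0$, and $\dot\varphi<0$. Hence $\theta=\varphi+\alpha<\pi$ and $\lambda>0$, and eq.~(\ref{eq:EL}) gives $\kappa\le\Lambda$. It follows that $u\le\Lambda t$ and $h\le\Lambda m/2\to0$. By eqs.~(\ref{eq:pole}) and (\ref{eq:EL}), both $\lambda$ and $\kappa$ tend to $\Lambda/(d-1)$, and so does $u/t$. Then $wh\to(2-p)\Lambda/2$ and $S\to p\Lambda/2>0$, which we have excluded. So $r_->0$. At the final point $x=-u\le0$, as required.
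\end{proof}

\subsection{The case $p>2$}

\begin{lem}
\label{lem:prolate}
Let $p>2$. On an arc with $q>0$,
\[
D<0,\qquad \lambda>0,\qquad f<1,\qquad u>\tfrac12\lambda r^2 .
\]
The arc ends at $(-r_-,0)$ with $r_->0$. Moreover $r_+>R_c$, and the value $\lambda_+$ of $\lambda$ at $t_+$ satisfies $1<r_+\lambda_+<2$.
\end{lem}

More care is needed here, because $w$ is negative close to the origin.

\begin{proof}
Now $\dot w>0$. At a zero of $S$ we have $wh=\Lambda$, so $w$ and $h$ have the same sign. If this sign is positive and $D\ge0$, then $\dot S<0$ by eq.~(\ref{eq:system}). This has the following consequence.
\begin{quote}
$(*)$ If $D(t')>0$, and one of $w$ and $h$ is positive throughout $[t',t_+)$, then $S(t')>0$.
\end{quote}
Indeed, if $S(t')\le0$ then $S$ stays non-positive for as long as $W>0$. Then $W$ never decreases after $t'$, contrary to $W(t_+)=0$.

{\bf The angle $\theta$ is at most $\pi$.}
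Otherwise, at a maximum $t'$ of $\theta$ we have $\kappa=0$, $\dot\kappa\ge0$ and $\lambda<0$. Hence $D>0$ and $h\ge\Lambda>0$. So $\alpha<\pi/2$, which gives $\pi<\theta<3\pi/2$. From
\[
0\le\dot\kappa=(d-2)\frac{D\cos\theta}{qy}-gZ
\]
we get $Z\le0$, and hence $S(t')\le0$. But $Z\le0=\kappa$ also gives $1+(2-p)/m\ge0$ by eq.~(\ref{eq:Z}), so $w\ge1$ on $[t',t_+)$. This contradicts $(*)$. Therefore $\theta\le\pi$ and $\lambda\ge0$ everywhere.

{\bf At any zero of $u$ we have $D\le0$.}
Suppose that $u(t')=0$ and $D(t')>0$. Let $(t'',t')$ be the largest interval ending at $t'$ on which $D>0$. On it $\dot u=\kappa>0$, so $u<0$ and $\pi/2<\theta\le\pi$. By eq.~(\ref{eq:D}),
\[
\frac{{\rm d}}{{\rm d}t}\left(y^{d-1}(D+h)\right)=-\frac{(d-1)y^{d-2}h\cos\theta}{q}<0 .
\]
Since $h<0$ on the interval and $h(t')=0$, the function $y^{d-1}D$ exceeds its positive value at $t'$ throughout $(t'',t')$. Yet it tends to zero at $t''$, a contradiction.

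{\bf The function $u$ has no zero.}
Let $t'$ be the largest zero of $u$ in $(t_-,t_+)$, or $t'=t_-$ if there is none. Then $W(t')\le0$, and $h>0$ on $(t',t_+)$. By $(*)$, $W$ decreases wherever it is positive in this interval, so $W\le0$ there. At an interior zero of $W$ we would have $S=0$ and $\dot S<0$, making $W$ positive just afterwards. Thus $D<0$ on $(t',t_+)$.

As $W$ rises to zero at $t_+$, we have $S(t_+)\le0$. The surface is smooth there, so $D(t_+)=0$ and hence $Z(t_+)\le0$. That is,
\[
f(t_+)=r_+\lambda_+-1\le m(r_+)-b<1 .
\]
By eq.~(\ref{eq:kin2}), $0<f<f(t_+)$ on $(t',t_+)$. So $1<r_+\lambda_+<2$ and $m(r_+)>b$, which means $r_+>R_c$. Also, by eq.~(\ref{eq:f}),
\[
\lambda(2u-\lambda r^2)=1-f^2>1-f(t_+)^2>0 \qquad\mbox{on } (t',t_+).
\]
Now $h$ is bounded, so $\lambda$ is bounded by eq.~(\ref{eq:pole}). Hence $u$ is bounded away from zero on $(t',t_+)$. This shows that $t'=t_-$ and $r_->0$, and the remaining assertions follow.
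\end{proof}

\subsection{From the curve to the region}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
By Lemmas~\ref{lem:reduce}--\ref{lem:prolate}, each component of $\partial E^*$ is a smooth radial graph around the origin, with $u>0$. So a ray from the origin leaves $E^*$ each time that it crosses the boundary, and there can be only one component. If this is a centred sphere, then $E=E^*$ is a centred ball.

Otherwise the angular radius of the caps of $E^*$ is continuous in $r$, lies in $(0,\pi)$ exactly for $r_-<r<r_+$, and is smooth there. We apply Theorem~1.2 of \citet{cagnetti}: if the radii at which the approximate upper and lower limits of the cap angle lie in $(0,\pi)$ form an interval, and the angle is locally $W^{1,1}$ inside it, then $\Per(E)=\Per(E^*)$ implies that $E$ is the image of $E^*$ under an orthogonal map. So we may take $E=E^*$.

A ball with centre on the positive axis has the form $\{x>A(t)\}$ with $A$ affine. For the ball $B$, the graph of $A$ is the chord joining the ends of the graph of $x(t)$. By eq.~(\ref{eq:kin2}), $x(t)$ is strictly convex for $p<2$, affine for $p=2$ and strictly concave for $p>2$. So, apart from its two poles, $\partial E$ lies respectively outside, on or inside $\partial B$. Both $E$ and $B$ contain the origin, and the inclusions follow.
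\end{proof}

For a tangent ball, the graph of $A$ is a tangent line to $x(t)$. If $p>2$ then, by concavity, $\partial E$ does not meet this ball. The ball contains the origin because $f<1$. Therefore
\begin{equation}
\mbox{for $p>2$, every tangent ball is contained in $E$,}
\label{eq:tangent}
\end{equation}
including the one at $t_+$.

\section{The mass at which the bubble leaves the centre}
\label{sec:mass}

In this section $E=E^*$ is an off-centre isoperimetric region. In view of section~\ref{sec:stable}, Theorem~\ref{thm:mass} for $1<p\le3$ comes down to showing that $M(E)>M_{crit}$, and to identifying $E$ when $p=2$.

\subsection{The case $p=2$}

\begin{lem}
\label{lem:p2}
If $p=2$ then $E$ is a ball of some radius $R>\sqrt a$, with centre at distance $\sqrt{R^2-a}$ from the origin. Its mass and perimeter are as in Theorem~\ref{thm:mass}(b), and $M(E)>M_{crit}$.
\end{lem}

For $d=2$ this proves Conjecture~1 of \citet{gwynne}.

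\begin{proof}
Since $D\equiv0$, both $\lambda$ and $f$ are constant, and $E$ is the ball of radius $R=1/\lambda$ with centre at distance $r_0=f/\lambda>0$. Eq.~(\ref{eq:D}) gives $Z=0$, that is, $\lambda(r^2+a)=2u$. Then eq.~(\ref{eq:f}) becomes $f^2=1-a\lambda^2$, or $R^2=r_0^2+a$. Hence
\[
P=k_dR^{d-1}(R^2+r_0^2+a)=2k_dR^{d+1}
\]
and
\[
M=k_dR^d\left(\frac{R^2}{d+2}+\frac{r_0^2+a}{d}\right)=\frac{2k_d(d+1)}{d(d+2)}R^{d+2}.
\]
This mass exceeds $M_{crit}$ because $R^2>a$.
\end{proof}

\subsection{The case $1<p<2$}

\begin{lem}
\label{lem:p12}
If $1<p<2$ then $r_++r_->2R_c$, and consequently $M(E)>M_{crit}$.
\end{lem}

The second assertion follows from the first, since $E$ contains the ball $B$ of diameter $r_++r_-$, and among balls of a given radius the centred one has least mass.

\begin{proof}
Use the normalisation (\ref{eq:normal}), so that $0<b<1$. Put $\beta=1-b$ and
\[
X=\kappa-\frac{u}{r^2}=r\,\frac{{\rm d}}{{\rm d}t}\cos\alpha .
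\]
Then eq.~(\ref{eq:Z}) can be written in two ways:
\begin{equation}
Z=\beta X+(b\kappa-h)=X-(m-b)\frac{u}{r^2}.
\label{eq:ZX}
\end{equation}

{\bf An integral obstruction.}
Let $\gamma$ be a positive Lipschitz function on $[t_-,t_+]$ with $\gamma m$ non-decreasing. We claim that
\begin{equation}
Z\ge\gamma X\quad\mbox{cannot hold on the whole arc.}
\label{eq:obstruct}
\end{equation}
On the one hand, $\int y^{d-1}gZ\dd t=0$ by eq.~(\ref{eq:D}). On the other hand, put $\Omega=\int_0^\alpha\sin^d\xi\dd\xi$. Since $y=r\sin\alpha/f$,
\[
\int y^{d-1}g\gamma X\dd t=-\int \gamma m\,r^{d-2}f^{1-d}\dd\Omega=\int\Omega\dd\!\left(\gamma m\,r^{d-2}f^{1-d}\right)>0 .
\]
The boundary terms vanish because $f^{1-d}\Omega\le\alpha\sin\alpha\to0$ at both ends. The sign holds because $\dot f<0$, by eq.~(\ref{eq:kin2}) and Lemma~\ref{lem:oblate}. This proves the claim.

From now on suppose that $r_++r_-\le2$. We will contradict (\ref{eq:obstruct}).

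{\bf Comparison with the poles.}
Let $\lambda_\pm$ and $h_\pm=\psi'(r_\pm)$ be the values at $t_\pm$, so that $(d-1)\lambda_\pm+h_\pm=\Lambda$. At a zero of $\cos\theta$ we have $\lambda u=1$, hence $\kappa>\lambda>0$, and $\cos\theta$ has positive derivative. So there is exactly one such zero. It divides the arc into a \emph{near side}, where $\cos\theta\le0$, and a \emph{far side}, where $\cos\theta\ge0$. By eq.~(\ref{eq:kin2}), $\lambda\ge\lambda_-$ on the near side and $\lambda\ge\lambda_+$ on the far side. Since $D>0$, eq.~(\ref{eq:EL}) then gives $h\le h_-$ and $h\le h_+$ respectively.

As $\phi''$ is positive and decreasing, and $r_-<r_+\le2-r_-$, we have $\phi(r_+)<\phi(r_-)$. Thus $h_+>h_-$ and $\lambda_+<\lambda_-$, and so
\begin{equation}
\kappa>\lambda\ge\lambda_+\quad\mbox{and}\quad h\le h_+\quad\mbox{on the whole arc.}
\label{eq:poles}
\end{equation}

{\bf A lower bound for $\lambda_+$.}
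By eqs.~(\ref{eq:EL}) and (\ref{eq:poles}), the derivative of $\rho u$ is $\rho(\kappa+h)\le\rho(\lambda_++h_+)$. Integrating,
\[
\lambda_++h_+\ \ge\ \int_{r_-}^{r_+}(r\rho)'\dd r\bigg/\int_{r_-}^{r_+}r\rho\dd r .
\]
The right-hand side is a weighted average of $1/r+\psi'$. This function is decreasing, because $r^2\psi''=m(b-m)<1$. So the average does not increase if we replace $[r_-,r_+]$ by $[1-\epsilon,1+\epsilon]$, for any $\epsilon$ with
\[
\max(0,r_+-1)\le\epsilon\le1-r_- .
\]
(For $\epsilon=0$ the average means the value at $r=1$.) The unweighted mean of $r^n$ over the new interval is $\mu_n=\sum_{j\ge0}\binom{n}{2j}\epsilon^{2j}/(2j+1)$. The terms with $j\ge2$ are non-negative for $n=p$ and non-positive for $n=p+1$. Hence $\mu_p\ge1+pb\epsilon^2/6$ and $\mu_{p+1}\le1+p(p+1)\epsilon^2/6$, which gives
\begin{equation}
\lambda_++h_+\ge\frac{1+b(p+1)\mu_p}{1+b\mu_{p+1}}\ge b+\frac1{1+\tau},\qquad \tau=\frac{b(b+2)}{6}\,\epsilon^2 .
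\label{eq:lower}
\end{equation}
In particular $\lambda_+\ge1/(1+\tau)$, since $h_+\le b$. For the choice $\epsilon=1-r_-$ we have $\phi(r_-)\ge1+b\epsilon^2/2\ge1+\tau$, and therefore
\begin{equation}
b\lambda_+\ge h_- .
\label{eq:near}
\end{equation}

If in addition $b\lambda_+\ge h_+$, then $b\kappa\ge h$ everywhere by eq.~(\ref{eq:poles}). So $Z\ge\beta X$, which contradicts (\ref{eq:obstruct}). This disposes of the possibility $r_+\le1$, for which the choice $\epsilon=0$ gives $\lambda_+\ge1$. We may therefore take $\epsilon=r_+-1\in(0,1)$, and we distinguish two ranges of $b$.

{\bf The range $b(b+2)\ge3/2$.}
Write $\phi(r_+)=1+\eta$, so that $h_+=b/(1+\eta)$ and
\[
\eta\ge b\int_0^\epsilon\frac{\epsilon-\xi}{(1+\xi)^3}\dd\xi=\frac{b\epsilon^2}{2(1+\epsilon)} .
\]
By eq.~(\ref{eq:lower}), $b\lambda_+\ge h_+$ holds provided that $\eta(p+b\tau)\ge\tau$. For this it is enough that $3(p+b\tau)\ge(b+2)(1+\epsilon)$. In the present range $b>4/7$ and $\tau\ge\epsilon^2/4$, so $3b\tau\ge\beta\epsilon^2$. Hence
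\[
3(p+b\tau)-(b+2)(1+\epsilon)\ge(b+2)(1-\epsilon)-\beta(1-\epsilon^2)\ge0,
\]
and we have the required contradiction.

{\bf The range $b(b+2)<3/2$.}
Here $b<2/3$. We show that $Z\ge\gamma X$ everywhere for $\gamma=\beta\min(1,b/m)$, again contradicting (\ref{eq:obstruct}).

First let $r\le1$, so that $m\le b$ and $\gamma=\beta$. On the near side, $h\le h_-\le b\kappa$ by eqs.~(\ref{eq:near}) and (\ref{eq:poles}), so $Z\ge\beta X$. On the far side, $\lambda u\ge1$ by eq.~(\ref{eq:f}), so $X\ge1/u-u/r^2\ge0$ and $Z\ge X\ge\beta X$.

Now let $1<r\le r_+<2$. Since $\tau\le\epsilon^2/4\le\epsilon^2/(2r_+)$, we have $\lambda_+\ge2r_+/(r_+^2+1)$. The function $u-\lambda_+(r^2+1)/2$ is therefore non-positive at $t_+$, and its derivative is $\kappa-\lambda_+>0$. Hence $\kappa\ge\lambda_+\ge2u/(r^2+1)$, that is,
\[
X\ge\frac{u}{r^2}\cdot\frac{r^2-1}{r^2+1}.
\]
By the second form of eq.~(\ref{eq:ZX}), it remains to check that
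\begin{equation}
\frac{1-\gamma}{m-b}\ge\frac{r^2+1}{r^2-1}.
\label{eq:last}
\end{equation}
For fixed $r$, let $\chi(n)=n-1+n/(r^n-1)$. The right-hand side of eq.~(\ref{eq:last}) is $\chi(2)$, and the left-hand side is $b/(m-b)+\beta/m=\chi(p)+\beta/m$. With $z=\frac n2\log r$ we have $\chi=\frac n2-1+z\coth z/\log r$. The partial fraction series of $z\coth z$ shows that its derivative is at most $2z/3$. So for $p\le n\le2$,
\[
\chi'(n)\le\frac12+\frac{\log2}{3}<\frac34<\frac1{br}\le\frac1m .
\]
Thus $\chi(2)-\chi(p)\le\beta/m$, which is eq.~(\ref{eq:last}).
\end{proof}

\subsection{The case $2<p\le3$}

\begin{lem}
\label{lem:p23}
If $2<p\le3$ then one of the tangent balls of $E$ has mass greater than $M_{crit}$. Hence, by (\ref{eq:tangent}), $M(E)>M_{crit}$.
\end{lem}

We find this ball by adding a correction to $D$ and applying Rolle's theorem.

\begin{proof}
Use the normalisation (\ref{eq:normal}), and write
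\[
\mu=p-2,\qquad N=d+1,\qquad c=\cos\alpha,\qquad s=\sin\alpha,\qquad G=D+\frac{\mu}{N}\,hs^2 .
\]
Note that $0<\mu\le1$, $b=1+\mu$ and $\mu\le b/2$. We have $h=grc$, $r\dot c=\kappa-c/r$ and $\dot y/y=-(\lambda rc-1)/(rs)^2$. So eqs.~(\ref{eq:Z}) and (\ref{eq:D}) give
\[
-\frac{1}{gy^{d-1}}\frac{{\rm d}}{{\rm d}t}\left(y^{d-1}G\right)
=\left(1-\frac{\mu s^2}{N}\right)Z+\frac\mu N\left[2c^2\left(\kappa-\frac cr\right)+(d-1)\left(\lambda c^2-\frac cr\right)\right].
\]
Substitute $Z=\kappa-h+\mu c/r$ and $\kappa=\lambda+G-\mu hs^2/N$. The right-hand side becomes $KG+\mathcal R$, where $K=1+\mu(2c^2-s^2)/N$ and
\[
\mathcal R=\lambda\left(1+\mu c^2-\frac{\mu s^2}{N}\right)+\frac{\mu(2-\mu)s^2}{N}\,\frac cr-h\left(1+\frac{\mu^2s^2(2c^2-s^2)}{N^2}\right).
\]
The function $y^{d-1}G\exp\int gK\dd t$ vanishes at both ends of the arc. Hence $\mathcal R=0$ at some interior point, and we work at this point from now on.

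{\bf An upper bound for $\lambda$.}
Put $\delta=\mu/(2N)\le1/6$ and $\vartheta=(1+\delta)/2$. We have $c/r>\lambda/2$ by Lemma~\ref{lem:prolate}, and $0<h\le bc$. So $\mathcal R=0$ implies
\[
\lambda b(1-\vartheta s^2)\le\lambda\left(b-\mu(1+\delta)s^2\right)\le bc\left(1+\frac{2\mu^2s^2c^2}{N^2}\right).
\]
Taking logarithms,
\[
\log\lambda\le L(s^2)+\frac{2\mu^2s^2c^2}{N^2},\qquad L(z)=\tfrac12\log(1-z)-\log(1-\vartheta z).
\]
We estimate this in two ways. Since $\vartheta\ge2\delta$,
\[
2L'(z)=\frac{\delta-\vartheta z}{(1-z)(1-\vartheta z)}\le\delta\qquad(0\le z<1),
\]
and therefore
\begin{equation}
\log\lambda\le\mu s^2\left(\frac1{4N}+\frac2{N^2}\right)\le\frac{bs^2(d+9)}{8(d+1)^2}<\frac{bs^2}{3d}.
\label{eq:up1}
\end{equation}
Also $1-\vartheta s^2=\frac12\left(1-\delta+(1+\delta)c^2\right)\ge c\sqrt{1-\delta^2}$, so $L(s^2)\le-\frac12\log(1-\delta^2)\le1/(6N^2)$. As $s^2c^2\le1/4$, this gives $\log\lambda\le2/(3N^2)$ and
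\begin{equation}
\lambda^{d+p}\le\exp\frac{2(N+2)}{3N^2}\le{\rm e}^{10/27}<\frac32 .
\label{eq:up2}
\end{equation}

{\bf The mass of the tangent ball.}
The integral of $r^p$ over the unit ball with centre $\zeta$ is a radial function of $\zeta$. Its Laplacian is the integral of $\Delta r^p$ over the same ball. Because $\Delta r^p$ increases with $r$, this is at least $\int_{B_1}\Delta r^p=pk_d$. So the integral of $r^p$ is at least $k_d\left(1/(d+p)+p|\zeta|^2/(2d)\right)$. After scaling, and since $f\ge s$, the mass $M'$ of the tangent ball satisfies
\[
\frac{pM'}{k_d}\ge\frac{\lambda^{-d}}{d}+b\lambda^{-(d+p)}\left(\frac1{d+p}+\frac{ps^2}{2d}\right),
\qquad\mbox{while}\qquad \frac{pM_{crit}}{k_d}=\frac1d+\frac b{d+p}.
\]
If $M'\le M_{crit}$, then $\lambda>1$ and
\[
\frac{bps^2}{2d}\,\lambda^{-(d+p)}\le\frac{1-\lambda^{-d}}{d}+b\,\frac{1-\lambda^{-(d+p)}}{d+p}\le p\log\lambda .
\]
That is, $\lambda^{d+p}\log\lambda\ge bs^2/(2d)$, which contradicts eqs.~(\ref{eq:up1}) and (\ref{eq:up2}).
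\end{proof}

\subsection{The case $p>3$}

For larger exponents the transition need not occur at $M_{crit}$, but we can still show that it occurs only once.

\begin{lem}
\label{lem:single}
Let $p>3$, and let $B_R$ have the same mass as $E$. Then $m(R)>1$, and no centred ball of greater mass is isoperimetric.
\end{lem}

The first part is a comparison with a log-convex density by means of a radial map that preserves mass, a device also used by \citet{kolesnikov}.

\begin{proof}
Scale so that $R=1$. The tangent ball at $t_+$ lies in $E$, so its radius $1/\lambda_+$ is at most $1$. By Lemma~\ref{lem:prolate}, $R_c<r_+<2$.

Suppose that $m(1)\le1$, that is, $a\ge b>2$. Then $R_c>1$. The convex function $p/\psi'=r+ar^{-b}$ is smaller at $r=2$ than at $r=1$, so $\psi'>\psi'(1)$ on $(1,2]$. Let $\tilde\rho=\rho$ for $r\le1$ and $\tilde\rho=\rho(1){\rm e}^{\psi'(1)(r-1)}$ for $r\ge1$. This density is log-convex, and $\tilde\rho<\rho$ on $(1,2]$.

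Define $\tilde r(r)$ by requiring the $\tilde\rho$-mass of $B_{\tilde r}$ to equal $M(B_r)$, and put $A=\rho(r)r^{d-1}$ and $\tilde A=\tilde\rho(\tilde r)\tilde r^{d-1}$. On $(1,2]$ we have $\tilde r>r$ and
\[
\frac{{\rm d}\tilde A}{{\rm d}r}=A\left(\frac{d-1}{\tilde r}+\psi'(1)\right)<A\left(\frac{d-1}{r}+\psi'(r)\right)=\frac{{\rm d}A}{{\rm d}r},
\]
so $\tilde A<A$. The radial map $r\mapsto\tilde r$ carries $E$ to a region with the same $\tilde\rho$-mass as $B_1$. It multiplies the weighted area element of $\partial E$ by
\[
\left((\tilde A/A)^2\cos^2\alpha+(r/\tilde r)^2\sin^2\alpha\right)^{1/2},
\]
which equals $1$ for $r\le1$ and is less than $1$ for $1<r\le r_+$. So the image has $\tilde\rho$-perimeter less than $P(E)\le P(B_1)$. It therefore beats the centred ball of the same mass, and it still does so after a slight mollification of the even convex function $\log\tilde\rho$. This contradicts the theorem of \citet{chambers}. Hence $m(1)>1$.

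For the second part, let $J(M)$ be the perimeter of the centred ball of mass $M$. Let $F$ be any bounded off-centre set with $M(F)=M(B_1)$ and $P(F)\le P(B_1)$. We have $J'(M(B_1))=\Lambda_1$, where $\Lambda_1=d-1+m(1)>d$. The derivative of $P(\sigma F)-J(M(\sigma F))$ at $\sigma=1$ is
\[
(d-1+p)P(F)-ap\Per(F)-\Lambda_1\bigl((d+p)M(F)-ap|F|\bigr).
\]
This expression vanishes if $F$ is replaced by $B_1$, so it is at most
\[
ap\Bigl(\Per(B_1)-\Per(F)-\Lambda_1\bigl(|B_1|-|F|\bigr)\Bigr).
\]
Since $\rho$ is strictly increasing, $|F|<|B_1|$. The classical isoperimetric inequality then gives $\Per(F)>d|F|$, whereas $\Per(B_1)=d|B_1|$. So the derivative is negative.

Because $m$ is increasing, the same computation applies, after rescaling, to $F=\sigma E$ for each $\sigma\ge1$. Thus $P(\sigma E)-J(M(\sigma E))$ has negative derivative wherever it is non-positive. It is non-positive at $\sigma=1$, and hence negative for all $\sigma>1$.
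\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
For $1<p\le3$ the result follows from Lemmas~\ref{lem:p2}--\ref{lem:p23}, the existence of isoperimetric regions, and the instability of the centred ball for $M>M_{crit}$. In (b), the balls of a given mass are rotations of one another, so all of them are isoperimetric.

For $p>3$, let $M_*$ be the infimum of the masses of off-centre isoperimetric regions. Then $M_*\le M_{crit}$ by instability. Lemma~\ref{lem:single} shows that $M_*>0$ and that the centred ball is not isoperimetric for $M>M_*$. For $M<M_*$ it is the only isoperimetric region, by definition. It is also isoperimetric at $M_*$, since a better competitor would remain better after being shrunk slightly.

If $Q_d(p-1)<0$ then $M_*<M_{crit}$ by Lemma~\ref{lem:quartic}, and in particular $p>3$. Take isoperimetric regions $E_i=E_i^*$ with masses decreasing strictly to $M_*$. They are off-centre and have bounded perimeter. They are also uniformly bounded, because $r_+<2R$ in the notation of Lemma~\ref{lem:single}. By compactness and lower semicontinuity, a subsequence converges in $L^1$ to a set of mass $M_*$ and perimeter at most $J(M_*)$, which is therefore isoperimetric.

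By Lemma~\ref{lem:prolate}, the tangent ball of $E_i$ at $t_+$ contains the ball with diameter $[0,R_ce_1]$. By (\ref{eq:tangent}), so does the limit. Hence the limit is not the centred ball of mass $M_*$, whose radius is less than $R_c$.
\end{proof}

\section{Conclusions}

In every dimension $d\ge2$ and for every $p>0$, a bubble in a space with density $r^p+a$ is connected, surrounds the origin and has an axis of symmetry. Once it is off-centre, the sign of $p-2$ decides whether it is flattened along this axis, round, or elongated. For $p=2$ the problem is solved explicitly for all masses.

For $p>1$ there is a single transition as the mass grows, or equivalently as $a$ decreases. It occurs at $a_{crit}$ for $1<p\le3$. When $Q_d(p-1)<0$ it occurs at a larger value of $a$, and is discontinuous. Since the centred ball is then stable over a range of masses for which it is not optimal, a numerical descent started near it may fail to find the isoperimetric region.

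Two questions are not answered here. In a fixed dimension, we have not decided whether $M_*=M_{crit}$ for those $p>3$ with $Q_d(p-1)\ge0$; these exponents all lie below $10$, and their range shrinks to nothing as $d\to\infty$. And for $p\ne2$ we have not shown that the off-centre region of a given mass is unique up to rotation.

\appendix
\section{Reduction to a generating curve: proof of Lemma~\ref{lem:reduce}}
\label{sec:app}

The steps below are familiar; compare \citet{morganpratelli}, \citet{chambers} and, for regularity on the axis, \citet{fan}. We include them because $\rho$ need not be differentiable at the origin.

{\bf Existence and boundedness.}
Isoperimetric regions of every mass exist for any lower semicontinuous radial density that tends to infinity \citep[Theorem~3.3]{morganpratelli}. Let $E$ be one, and put $n(R)=M(E\setminus B_R)$. For large $R$, a dilation by a factor $1+O(n)$ restores the mass of $E\cap B_R$. So minimality gives $P(E\cap B_R)\ge P(E)-Cn$, and hence $P(E\setminus B_R)\le2|n'|+Cn$ for almost every large $R$.

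Apply the Sobolev inequality to the $BV$ function $\rho\,1_{E\setminus B_R}$. Since $\rho\ge a$, and $|\nabla\rho|\le p\rho$ for $r\ge1$, it gives $n^{(d-1)/d}\le C\left(P(E\setminus B_R)+n\right)$. Therefore $n^{(d-1)/d}\le C|n'|$ for almost every large $R$, and $n$ vanishes at a finite radius.

{\bf Symmetrisation.}
By Theorem~1.1 of \citet{cagnetti}, for each Borel set $I\subset(0,\infty)$ the unweighted perimeter of $E^*$ in $\{r\in I\}$ is at most that of $E$. The difference is thus a non-negative measure in $r$, and the integral of $\rho$ against it is $P(E)-P(E^*)$. Since $M(E^*)=M(E)$ and $E$ is isoperimetric, the measure is zero. So $E^*$ is isoperimetric and $\Per(E^*)=\Per(E)$.

{\bf Regularity.}
Away from the origin the density is smooth and positive. There $\partial E^*$ is smooth outside a closed set of dimension at most $d-8$ \citep{morgan}, and it has constant generalised mean curvature, which is eq.~(\ref{eq:EL}). By symmetry, singular points can lie only on the axis.

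The density is positive and locally H\"older continuous with exponent $p'=\min(p,1)$, and a small change of mass can be corrected elsewhere at proportional cost. So a modification of $E^*$ inside any ball of small radius $\epsilon$ lowers $\Per$ by at most $C\epsilon^{d-1+p'}$. For such almost minimal sets, blow-ups at boundary points are area-minimising cones, and the boundary is $C^1$ near any point at which a blow-up is a half-space \citep{tamanini}.

For $d=2$ every minimising cone is a half-plane. For $d\ge3$, a blow-up at a point of the axis is rotationally symmetric. Its boundary is therefore smooth off the axis and consists of circular cones of zero mean curvature, and the only such cone is the hyperplane normal to the axis. Thus $\partial E^*$ is $C^1$ everywhere and smooth except possibly at the origin. On the axis its normal is $\pm e_1$, by symmetry.

{\bf The arcs.}
Rotating a point of $E^*$ towards the positive axis keeps it in $E^*$. Hence $q\ge0$, and $r$ is non-increasing along each generating curve. This rules out closed curves in $y>0$. So each curve is an arc which leaves the axis with $\theta=0$, at its greatest distance from the origin, and returns with $\cos\theta=-1$.

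At the point of $\partial E^*$ farthest from the origin, $\kappa$, $\lambda$ and $h$ are positive, so $\Lambda>0$. If an arc started on the negative axis, all three would be negative at its starting point. So every arc starts on the positive axis.

Finally, suppose that $q=0$ at an interior point of an arc. This is a minimum of $q$, so ${\rm d}q/{\rm d}\ell=\kappa u-1=0$, and $\lambda u=1$ by eq.~(\ref{eq:f}). Then $\Lambda=(d-1)/u+gu$, which forces $u=r$. The centred semicircle through this point therefore solves eq.~(\ref{eq:EL}) with the same $\Lambda$, position and tangent. By uniqueness for ordinary differential equations, it is the arc itself. \qed

\end{document}
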